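# CHAINSHAP: A SHARP COMPRESSION THRESHOLD FOR THE SHAPLEY CHAIN RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradients pass through a composition $F=f\circ p$ by the chain rule, but Shapley values do not. We determine how much compression restores a chain rule. Let the encoder $p$ map $d$ features to $r$ latent coordinates. We assume that no feature dominates and that $p$ has a random linear component; otherwise it may be arbitrarily nonlinear. We compare the Shapley vector with the gradient of the head $f$, pulled back at random coalitions and averaged. The largest error over all 1-Lipschitz heads tends to zero **if and only if $r=o(d^{4/5})$**. Around this threshold the error is $\Theta(r^{5/4}/d)$. No bound on cross-feature interaction or on the curvature of the head is needed.

The threshold does not depend on the estimator. Below it, $O(\varepsilon^{-2})$ gradient queries to the head give all $d$ Shapley values to Euclidean error $\varepsilon$. A constant factor above it, every algorithm needs $\Omega_\varepsilon(d^{3/5}/\log d)$ queries, even if it knows the encoder completely. Without the random component, the threshold for a chain rule drops to $\sqrt d$, and average pooling is extremal.

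## 1 INTRODUCTION

For a predictor $F=f\circ p$ with $p:\mathbb R^d\to\mathbb R^r$, one would like to obtain input Shapley values as one obtains input gradients: compute a sensitivity of the head $f$ and send it back through the encoder $p$. The PullSHAP paper (Anonymous, 2026) asks when this is possible. It shows that small $r$ is not sufficient, since an unrestricted scalar encoder can realize every game. It then bounds the error of a straight-line pullback by the encoder's mixed curvature plus an Aumann–Shapley versus Shapley–Shubik mismatch. That mismatch is not bounded in general, and nonsmooth heads such as ReLU networks are excluded.

We show that compression is the deciding property once the encoder spreads its sensitivity over the features and has a random linear component. For an explicit pullback $\phi^{\mathrm{Ch}}$, with high probability,

$$\sup_{\mathrm{Lip}(f)\le1}\big\|\phi^{\mathrm{Sh}}(f\circ p)-\phi^{\mathrm{Ch}}(f)\big\|_2\ \asymp\ \underbrace{\frac rd}_{\text{weight of decodable coalitions}}\cdot\underbrace{r^{1/4}}_{\text{discrepancy on them}} \tag{1}$$

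for $d^{0.7}\le r\le d^{0.9}$, and the error vanishes at smaller widths. The supremum is taken after the encoder is drawn, so the head may be trained on it or chosen adversarially.

The exponent comes from an information count. A coalition of size $k\le d/2$ carries about $k\log(d/k)$ bits, while $r$ coordinates read to polynomial precision carry about $r\log d$ bits. A head can therefore decode coalitions within $O(r)$ features of the baseline or the explicand, and on these it can defeat the chain rule. At all other sizes, many coalitions have nearly the same representation. Our main technical result is that these collisions make the latent distribution nearly invariant under adding one feature. This invariance does the work usually done by smoothness of $f$.

**Contributions.** We prove (i) a Shapley chain rule that holds uniformly over Lipschitz heads and allows arbitrary encoder interactions (T3); (ii) a matching obstruction for every base encoder, which places the threshold at $d^{4/5}$ (T2); (iii) a jump from constant to polynomial query complexity at the same width (T5); and (iv) the corresponding threshold $\sqrt d$ for worst-case encoders (T1).

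## 2 PROBLEM SETUP

Fix an explicand $x$ and a baseline $x^0$. Put $\Delta x=x-x^0$ and $x_S=x^0+\mathbf 1_S\odot\Delta x$. The encoder enters through $q(S)=p(x_S)$. A *head* is a 1-Lipschitz function $f:\mathbb R^r\to\mathbb R$; for Lipschitz constant $L$, all errors scale by $L$. Norms are Euclidean or operator norms. In formulas, $\nabla f=0$ where $f$ is not differentiable.

Let $\mathbb E_t$ average over coalitions containing each feature independently with probability $t$. By Owen (1972), the Shapley vector of a game $v:2^{[d]}\to\mathbb R$ is

$$\phi^{\mathrm{Sh}}(v)=\int_0^1b_t(v)\,dt,\qquad b_t(v)_j=\mathbb E_t\big[v(S\cup j)-v(S\setminus j)\big]. \tag{2}$$

The target is $\phi^{\mathrm{Sh}}(f\circ q)$. Write $\mathbb E_\nu=\int_0^1\mathbb E_t\,dt$. Under $\nu$, the size $|S|$ is uniform on $\{0,\dots,d\}$. The *coalition Jacobian* $J(S)$ is the $r\times d$ matrix with columns

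$$D_j(S)=q(S\cup j)-q(S\setminus j).$$

**Balanced encoders.** A map $q:2^{[d]}\to\mathbb R^r$ is *balanced of width $r$* if

$$\|J(S)\|\le1,\qquad \|D_j(S)\|^2\le r/d\qquad\text{for all }S,j. \tag{3}$$

The first condition fixes the scale: linear heads have Shapley vectors of norm at most one. It implies $\sum_j\|D_j(S)\|^2\le r$, and the second condition spreads this budget evenly. An encoder with less even columns becomes balanced of a larger width when zero coordinates are appended.

**Perturbed encoders.** Fix $\eta\in(0,1]$. A *perturbed encoder of width $r$* is

$$q(S)=q_0(S)+\frac1{\sqrt d}\sum_{i\in S}\eta_iG_i, \tag{4}$$

where $q_0$ is any fixed balanced encoder, $\eta\le|\eta_i|\le1$, and the $G_i\sim N(0,I_r)$ are independent. This corresponds to adding a random linear map to $p$, with $\eta_i$ proportional to $\Delta x_i$. The case $q_0=0$ is a random dense first layer, with the rest of the network as the head.

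**Chain rules.** An exact chain rule would express the Shapley vector as $\mathbb E_\nu[J(S)^\top g(S)]$ for latent sensitivities $g(S)$ no longer than a gradient of $f$ can be. We measure its failure by

$$\Gamma(q)=\sup_f\ \inf_{\|g(\cdot)\|\le1}\big\|\phi^{\mathrm{Sh}}(f\circ q)-\mathbb E_\nu[J(S)^\top g(S)]\big\|.$$

Our explicit rule, CHAINSHAP, is

$$\phi^{\mathrm{Ch}}(f)=\mathbb E_\nu\mathbb E_Z\big[J(S)^\top\nabla f(q(S)+\sigma Z)\big],\qquad Z\sim N(0,I_r),\quad\sigma=\frac{\log^2d}{\sqrt d}. \tag{5}$$

Throughout, $c,C>0$ depend only on $\eta$, and $d$ is sufficiently large in terms of $\eta$. *With high probability* means with probability at least $1-Cd^{-6}$ over the $G_i$.

## 3 WHY WIDE REPRESENTATIONS HAVE NO CHAIN RULE

We first determine what balance achieves without randomness.

**Theorem 1 (Worst-Case Encoders).** *Every balanced encoder satisfies $\Gamma(q)\le4(r^2/d)^{1/4}$. Conversely, suppose $r$ is even and divides $d$. Split $[d]$ into equal blocks $B_1,\dots,B_r$ and put $q(S)_\ell=\sqrt{r/d}\,|S\cap B_\ell|$. This encoder is balanced, and*

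$$\Gamma(q)\ge c\,(r^2/d)^{1/4}-1.$$

*Proof idea.* For the upper bound, replace $f$ by a nearby function with Lipschitz gradient. For the lower bound, pooled coalitions lie on a lattice, where $\ell_1$ distance is controlled by squared Euclidean distance. This lets a Lipschitz head realize a game with a long Shapley vector. The proof is in Appendix A.

A random perturbation destroys the lattice, but it keeps small coalitions far apart. That causes a second obstruction at a larger width.

**Theorem 2 (Decoding Obstruction).** *Let $q$ be a perturbed encoder with $\sqrt d\le r\le d$. With high probability, for every subspace $V\subseteq\mathbb R^d$ of dimension at most $d/8$ there is a head $f$ with*

$$\operatorname{dist}\big(\phi^{\mathrm{Sh}}(f\circ q),V\big)\ge c\,\frac{r^{5/4}}d,\qquad\|\phi^{\mathrm{Ch}}(f)\|\le\frac rd. \tag{6}$$

*Moreover, $\Gamma(q)\ge c\,r^{5/4}/d-4$.*

*Proof idea.* Almost every coalition is well separated in latent space from all other coalitions of size at most $r/32$. Cones placed at these small coalitions interpolate a game whose Shapley vector points along a chosen sign pattern. The proof is in Appendix A.

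## 4 PULLABILITY BY COMPRESSION

Our main result shows that decoding is the only obstruction.

**Theorem 3 (Shapley Chain Rule).** *Let $q$ be a perturbed encoder with $\sqrt d\le r\le d^{0.9}$. With high probability, simultaneously for all heads $f$,*

$$\big\|\phi^{\mathrm{Sh}}(f\circ q)-\phi^{\mathrm{Ch}}(f)\big\|\le C\left(\frac{r^{5/4}}d+\sqrt{\frac rd}\,\log^2d\right). \tag{7}$$

*For $r<\sqrt d$, the bound holds with $r$ replaced by $\lceil\sqrt d\rceil$.*

*Proof idea.* A marginal contribution integrates $\langle D_j,\nabla f\rangle$ along a latent edge, whereas Equation 5 evaluates it at an endpoint. Fix $j$ and a coalition size $k$ with $Cr\le k<d/2$. Sort the coalitions by their edge vector, and reveal all randomness orthogonal to that vector. A counting argument then splits almost all coalitions into groups of size $\Theta(k)$. Each group lies near one line parallel to the edge and has well-conditioned indicator vectors.

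The unrevealed randomness scatters each group along its line at scale $\sqrt{k/d}$. A shift by one edge, of length $O(\sqrt{r/d})$, therefore changes little. We bound this change by the second moment of $\langle D_j,\nabla f\rangle$, and these moments sum to $O(1)$ over all features. Appendix B contains the proof.

**Corollary 4 (Compression Threshold).** *Along any sequence of perturbed encoders with $\eta$ fixed, $r\le d$ and $d\to\infty$,*

$$\sup_f\|\phi^{\mathrm{Sh}}(f\circ q)-\phi^{\mathrm{Ch}}(f)\|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad r=o(d^{4/5}).$$

*For $d^{0.7}\le r\le d^{0.9}$, Equation 1 holds with high probability.*

*Proof.* Combine Theorem 3 with Theorem 2 for $V=\{0\}$. For $r\ge d^{0.7}$, the first term in Equation 7 dominates. □

**Additive encoders.** If $q(S)=q(\varnothing)+A\mathbf 1_S$, then

$$\phi^{\mathrm{Ch}}(f)=A^\top\bar g,\qquad\bar g=\mathbb E_\nu\mathbb E_Z\nabla f(q(S)+\sigma Z).$$

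Below the threshold, one vector of $r$ numbers thus determines all $d$ Shapley values up to vanishing error, whatever the head. Above the threshold, and for $r\le d/8$, Theorem 2 applied to the row space of $A$ excludes every latent vector, of any norm.

**Relation to PullSHAP.** PullSHAP also has the form $A^\top\bar g$, but averages $\nabla f$ along the straight latent segment. That choice cannot satisfy Equation 7. Take $q_0=0$, $2\le r=o(d)$, a unit vector $e\perp A\mathbf 1$, and $f(z)=\delta\sin(\langle e,z\rangle/\delta)$. PullSHAP returns $A^\top e$, which has norm at least $\eta/2$ with high probability. The Shapley vector has norm at most $\pi\delta$ by Lemma 6, and $\delta$ is arbitrary.

## 5 CHAINSHAP AND QUERY COMPLEXITY

**Algorithm 1** CHAINSHAP with $M$ samples

1. For $m=1,\dots,M$, draw $S_m\sim\nu$ and $Z_m\sim N(0,I_r)$ independently.
2. Query $g_m=\nabla f(q(S_m)+\sigma Z_m)$.
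3. Return $\widehat\phi=M^{-1}\sum_mJ(S_m)^\top g_m$.

**Implementation and cost.** For an additive encoder, the last step is one matrix–vector product. For a $C^2$ encoder, $J(S)^\top g$ may be replaced by ordinary backpropagation, $\Delta x\odot J_p(x_S)^\top g$. By Taylor's theorem, this changes the output by at most $\frac12(\sum_j\kappa_{jj}^2)^{1/2}$, where $\kappa_{jj}=\Delta x_j^2\sup\|\partial_{jj}^2p\|$ on the baseline–explicand box. Mixed derivatives do not appear.

For example, let $q_0(S)=\frac12\tanh(W\mathbf 1_S)$ with $r\le d$, $\|W\|\le1$ and $|W_{ij}|\le d^{-1/2}$. Then $\kappa_{jj}\le\sqrt r/d$. This dense nonlinear encoder is therefore balanced, and the replacement costs at most $\sqrt{r/d}$.

We now allow arbitrary algorithms. A *query* at $z\in\mathbb R^r$ returns $f(z)$ together with $\nabla f(z)$, or with a flag if $f$ is not differentiable there. Let $\mathsf Q_\varepsilon(q)$ be the least number of queries with which a randomized adaptive algorithm finds $\phi^{\mathrm{Sh}}(f\circ q)$ to error $\varepsilon$, with probability at least $2/3$ for every head. The algorithm knows $q$ and has unlimited computation.

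**Theorem 5 (Query-Complexity Jump).** *Fix $\varepsilon\in(0,1]$, and let $q$ be a perturbed encoder with $d$ sufficiently large in terms of $\varepsilon$ and $\eta$. With high probability,*

$$r\le c(\varepsilon d)^{4/5}\ \Longrightarrow\ \mathsf Q_\varepsilon(q)\le\frac{200}{\varepsilon^2},\qquad\quad C(\varepsilon d)^{4/5}\le r\le d\ \Longrightarrow\ \mathsf Q_\varepsilon(q)\ge\frac{c\,r^2}{d\log d}.$$

*Proof idea.* Algorithm 1 gives the upper bound. The heads of Theorem 2 hide $\Omega(d)$ bits, of which one query reveals only $O((d/r)^2\log d)$. See Appendix B.

## 6 RELATED WORK

**Propagation through compositions.** The closest work is Anonymous (2026), from which we take the pullback question and the fixed-baseline target. Ancona et al. (2019) propagate Gaussian approximations of random coalitions through a network, and Chen et al. (2022) propagate attributions through a series of models. Equation 5 itself combines familiar ingredients: Owen's coalition distribution, straight-through differentiation at binary samples (Bengio et al., 2013), and gradient smoothing (Smilkov et al., 2017). What is new here is the guarantee and its threshold.

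**Games with many small players.** Aumann & Shapley (1974) give the diagonal gradient formula for smooth functions of a vector measure. For nondifferentiable nonatomic games, Hart (1980) and Mertens (1988) average derivatives near the diagonal. Liu et al. (2026) prove finite-sample convergence rates for additive embeddings under a Lipschitz condition on the derivative of the outer map. Theorem 3 allows nonadditive encoders of polynomially growing width and assumes no continuity of $\nabla f$.

**Projections and Stein's identity.** For linear encoders, Theorem 3 is an approximate Stein identity on the Boolean cube. It is related to the near-linearity of conditional means given low-dimensional projections (Hall & Li, 1993; Steinberger & Leeb, 2018). Goldstein & Wei (2019) bound the corresponding single-index error for Lipschitz links when the inputs have Stein kernels. Bernoulli variables have none, and their alternative bound for smooth links requires a bounded second derivative. Our perturbation model follows smoothed analysis (Spielman & Teng, 2004). The separation of small coalitions is the mechanism of compressed sensing (Candès & Tao, 2006).

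**Query complexity.** Musco & Witter (2025) approximate the Shapley vector of a general game with a number of evaluations nearly linear in $d$. Uribarri & Matakos (2026) prove lower bounds for exact computation from coalition values. Theorem 5 concerns approximation with gradient access at arbitrary latent points.

## 7 DISCUSSION AND LIMITATIONS

For perturbed encoders, width decides whether Shapley values obey a chain rule. Cross-feature interaction causes no difficulty once the Jacobian and the gradient are evaluated at the same random coalition.

The error is measured against the product of the head's Lipschitz constant and the encoder's Jacobian norm. It is a relative guarantee only when the Shapley vector is of that order. The constants are not optimized, and we report no experiments. The head may depend on the perturbation, but the base encoder may not, so the theory does not cover further training of the encoder after the perturbation is drawn. We do not determine the exact query complexity above the threshold.

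## REFERENCES

Marco Ancona, Cengiz Öztireli, and Markus Gross. Explaining deep neural networks with a polynomial time algorithm for Shapley value approximation. In *ICML*, 2019.

Anonymous. PullSHAP: Principled attribution pullback through learned representations. Under review at ICLR 2027, 2026.

Robert J. Aumann and Lloyd S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

Yoshua Bengio, Nicholas Léonard, and Aaron Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

Emmanuel J. Candès and Terence Tao. Near-optimal signal recovery from random projections: Universal encoding strategies? *IEEE Transactions on Information Theory*, 52, 2006.

Hugh Chen, Scott M. Lundberg, and Su-In Lee. Explaining a series of models by propagating Shapley values. *Nature Communications*, 13:4512, 2022.

Larry Goldstein and Xiaohan Wei. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference*, 8, 2019.

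Peter Hall and Ker-Chau Li. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics*, 21, 1993.

Sergiu Hart. Measure-based values of market games. *Mathematics of Operations Research*, 5, 1980.

Jean-Michel Lasry and Pierre-Louis Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.

Ziqi Liu, Kiljae Lee, Yuan Zhang, and Weijing Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480, 2026.

Jean-François Mertens. The Shapley value in the non differentiable case. *International Journal of Game Theory*, 17, 1988.

Christopher Musco and R. Teal Witter. Provably accurate Shapley value estimation via leverage score sampling. In *ICLR*, 2025.

Guillermo Owen. Multilinear extensions of games. *Management Science*, 18, 1972.

Daniel Smilkov, Nikhil Thorat, Been Kim, Fernanda Viégas, and Martin Wattenberg. SmoothGrad: Removing noise by adding noise. arXiv:1706.03825, 2017.

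Daniel A. Spielman and Nikhil Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190, 2012.

Daniel A. Spielman and Shang-Hua Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

Lukas Steinberger and Hannes Leeb. On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, 24, 2018.

Gonzalo Uribarri and Antonis Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

## A PROOFS FOR THE OBSTRUCTIONS

For a perturbed encoder with $\sqrt d\le r\le d$, let $\mathcal G$ be the event that $\|[G_1\cdots G_d]\|\le3\sqrt d$ and $\max_i\|G_i\|\le2\sqrt r$. Standard Gaussian concentration gives $\mathbb P(\mathcal G^c)\le e^{-d/2}+de^{-r/2}$. On $\mathcal G$,

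$$\|J(S)\|\le4,\qquad\|D_j(S)\|\le3\sqrt{r/d}\qquad\text{for all }S,j. \tag{8}$$

### A.1 Three preliminary lemmas

**Lemma 6 (Stability).** *Every game $v$ satisfies*

$$\|b_t(v)\|\le\frac{\|v\|_\infty}{\sqrt{t(1-t)}},\qquad\|\phi^{\mathrm{Sh}}(v)\|\le\pi\|v\|_\infty,\qquad|\phi_j^{\mathrm{Sh}}(v)|\le(d+1)\,\mathbb E_\nu|v|.$$

*Proof.* Conditioning on $S\setminus j$ gives

$$b_t(v)_j=\frac{\mathbb E_t[v(S)(\mathbf 1_{j\in S}-t)]}{t(1-t)}. \tag{9}$$

The variables $(\mathbf 1_{j\in S}-t)/\sqrt{t(1-t)}$ are orthonormal. Bessel's inequality gives the first bound, and integration gives the second. The coefficient of $v(S)$ in $\phi_j^{\mathrm{Sh}}(v)$ has absolute value at most $\binom d{|S|}^{-1}=(d+1)\nu(S)$, which gives the third. □

**Lemma 7 (Regularization).** *Suppose $\|D_j(S)\|\le\alpha$ for all $j,S$. For each head $f$ and $\lambda>0$, there is a $C^1$ head $f^\lambda$ such that, for all $t\in(0,1)$,*

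$$\big\|b_t(f\circ q)-\mathbb E_t[J(S)^\top\nabla f^\lambda(q(S))]\big\|\le\frac\lambda{\sqrt{t(1-t)}}+\frac{\alpha^2\sqrt d}{2\lambda}.$$

*Proof.* By Lasry & Lions (1986), the function

$$f^\lambda(z)=\sup_y\inf_w\Big\{f(w)+\frac{\|y-w\|^2}{4\lambda}-\frac{\|z-y\|^2}{2\lambda}\Big\}$$

is 1-Lipschitz, has $1/\lambda$-Lipschitz gradient, and satisfies $f-\lambda\le f^\lambda\le f$. Their result is stated for bounded functions. For Lipschitz $f$ both optimizations are local, so truncation removes that restriction.

Lemma 6 applied to $(f-f^\lambda)\circ q$ gives the first term. The point $q(S)$ is an endpoint of the segment from $q(S\setminus j)$ to $q(S\cup j)$. Hence the increment of $f^\lambda$ along that segment differs from $\langle D_j(S),\nabla f^\lambda(q(S))\rangle$ by at most $\alpha^2/(2\lambda)$. Summing squares over $j$ gives the second term. □

Call $\zeta\in\{-1,0,1\}^d$ a *sign pattern* if it has $\lfloor d/2\rfloor$ entries of each sign. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For $64\le k\le d$, put

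$$W_\zeta(S)=\sum_{i\in S}\zeta_i,\qquad\tau_\zeta(S)=\Big(1-\frac{|S|}k\Big)_+\operatorname{clip}\Big(\frac{W_\zeta(S)}{\sqrt k}\Big).$$

**Lemma 8 (Test Games).** *We have $\phi^{\mathrm{Sh}}(\tau_\zeta)=\beta\zeta$, where $\beta\ge c\sqrt k/d$ does not depend on $\zeta$.*

*Proof.* Features with equal $\zeta_i$ are symmetric, and exchanging the positive and negative features negates the game. Thus the Shapley vector is $\beta\zeta$. All sign patterns are permutations of one another, so they share $\beta$. Since $\sum_i\zeta_i=0$, Equation 9 gives

$$\beta\|\zeta\|^2=\int_0^1\frac{\mathbb E_t[\tau_\zeta W_\zeta]}{t(1-t)}\,dt,$$

and $\tau_\zeta W_\zeta\ge0$ pointwise.

Let $k/(8d)\le t\le k/(4d)$. Then $s^2=\mathbb E_tW_\zeta^2\ge k/16$ and $\mathbb E_tW_\zeta^4\le3s^4+s^2\le4s^4$. By the Paley–Zygmund inequality, $|W_\zeta|\ge\sqrt k/8$ with probability at least $1/8$. By Chebyshev's inequality, $|S|>k/2$ with probability at most $4/k\le1/16$. Hence $\mathbb E_t[\tau_\zeta W_\zeta]\ge c\sqrt k$. Integrating over this range of $t$ gives $\beta\|\zeta\|^2\ge c\sqrt k$. □

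### A.2 Proof of Theorem 1

*Proof.* Apply Lemma 7 with $\alpha=\sqrt{r/d}$ and $\lambda=\alpha d^{1/4}$, and integrate in $t$. The choice $g(S)=\nabla f^\lambda(q(S))$ has error at most $(\pi+\frac12)(r^2/d)^{1/4}$.

The Jacobian of the pooling encoder has orthonormal rows and columns of norm $\sqrt{r/d}$, so the encoder is balanced. Choose a sign pattern that is constant on blocks, and take $k=d$. For coalitions $S,T$, let $m=\sum_\ell\big||S\cap B_\ell|-|T\cap B_\ell|\big|$. Each summand is an integer and hence at most its square, so $m\le(d/r)\|q(S)-q(T)\|^2$. Both the size and $W_\zeta$ change by at most $m$ between $S$ and $T$. Therefore

$$|\tau_\zeta(S)-\tau_\zeta(T)|\le2\min\{1,m/\sqrt d\}\le2\sqrt m\,d^{-1/4}\le2(r^2/d)^{-1/4}\|q(S)-q(T)\|.$$

By McShane's extension theorem, some head satisfies $f\circ q=\frac12(r^2/d)^{1/4}\tau_\zeta$. Its Shapley vector has norm at least $c(r^2/d)^{1/4}$ by Lemma 8. Every admissible $\mathbb E_\nu[J^\top g]$ has norm at most one. □

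### A.3 Proof of Theorem 2

*Proof.* Put $k=\lfloor r/32\rfloor$, and call $S$ *small* if $|S|\le k$. Define

$$\omega(m)=e^{-5/2}\eta\sqrt{r/d}\,\min\{\sqrt m,\,k^{1/4}\},\qquad h_*=\omega(k)/4.$$

Call $T\subseteq[d]$ *isolated* if $\|q(T)-q(S)\|\ge\omega(|S\triangle T|)$ for every small $S$.

**Step 1: almost all coalitions are isolated.** If $|S\triangle T|=m\ge1$, then $q(T)-q(S)$ is Gaussian with covariance $s^2I_r$, where $s^2\ge\eta^2m/d$. Its density is at most $(2\pi s^2)^{-r/2}$, and the unit ball has volume at most $(2\pi e/r)^{r/2}$. Hence

$$\mathbb P\big(\|q(T)-q(S)\|<\omega(m)\big)\le e^{-2r}\min\{1,k^{1/4}/\sqrt m\}^r.$$

Fix $T$. At most $(d+1)^{r^{3/4}}\le e^{r/2}$ sets $S$ have $m\le r^{3/4}$. For $m>r^{3/4}$, the minimum is at most $r^{-1/8}\le d^{-1/16}$, and there are at most $(d+1)^k\le d^{r/16}$ small sets. Thus $T$ fails to be isolated with probability at most $e^{-3r/2}+e^{-2r}\le e^{-r}$. By Markov's inequality, with probability at least $1-e^{-r/2}$,

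$$\nu\{T:T\text{ is not isolated}\}\le e^{-r/2}. \tag{10}$$

Assume Equation 10 and $\mathcal G$ from now on.

**Step 2: interpolation by cones.** For $0<h\le h_*$ and a sign pattern $\zeta$, set

$$v_\zeta(S)=\frac h2\Big[\Big(1-\frac{|S|}k\Big)_++\tau_\zeta(S)\Big].$$

This game takes values in $[0,h]$ and vanishes outside the small sets. With $m=|S\triangle T|$,

$$|v_\zeta(S)-v_\zeta(T)|\le h\min\{1,2m/\sqrt k\}\le2hk^{-1/4}\min\{k^{1/4},\sqrt m\}\le\omega(m).$$

Define the head

$$f_\zeta(z)=\max\Big\{0,\ \max_{S\text{ small and isolated}}\big(v_\zeta(S)-\|z-q(S)\|\big)\Big\}. \tag{11}$$

Let $T$ be isolated. At $z=q(T)$, every term in Equation 11 is at most $v_\zeta(T)$. Equality is attained by $S=T$ if $T$ is small, and by the zero term otherwise. Thus $f_\zeta\circ q=v_\zeta$ on isolated sets, and both games take values in $[0,h]$. Lemmas 6 and 8 and Equation 10 give

$$\Big\|\phi^{\mathrm{Sh}}(f_\zeta\circ q)-\phi_0-\frac{h\beta}2\zeta\Big\|\le\sqrt d\,(d+1)he^{-r/2}\le\frac hd,\qquad\beta\ge\frac{c\sqrt r}d, \tag{12}$$

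where $\phi_0$ does not depend on $\zeta$.

**Step 3: leaving a subspace.** Let $\mathcal E$ consist of the sign patterns with $(\zeta_{2i-1},\zeta_{2i})=\pm(1,-1)$ for all $i\le d/2$. For uniform $\zeta\in\mathcal E$ we have $\mathbb E\zeta\zeta^\top\preceq2I$. The projection of $\zeta$ onto $V$ therefore has expected squared norm at most $d/4$, so some $\zeta\in\mathcal E$ has $\operatorname{dist}(\zeta,V)^2\ge d/2$.

Take $h=h_*$. By Equation 12 and the triangle inequality, one of $f_\zeta,f_{-\zeta}$ has a Shapley vector whose distance from $V$ is at least

$$\frac{h_*\beta}2\sqrt{d/2}-\frac{h_*}d\ge c\,h_*\sqrt{r/d}\ge c\,\frac{r^{5/4}}d.$$

The case $V=\{0\}$ and Equation 8 give the bound on $\Gamma(q)$.

**Step 4: the averaged gradient is small.** If $T$ is isolated and $|T|\ge2k$, then $q(T)$ is at distance at least $4h_*$ from every apex in Equation 11. Except with probability $e^{-r/2}$, we have $\sigma\|Z\|\le2\sigma\sqrt r\le h_*$. In that case $f_{\pm\zeta}$ vanishes near $q(T)+\sigma Z$. Hence

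$$\|\phi^{\mathrm{Ch}}(f_{\pm\zeta})\|\le4\Big(\frac{2k}{d+1}+2e^{-r/2}\Big)\le\frac rd.\qquad\square$$

## B PROOFS FOR THE CHAIN RULE AND QUERY COMPLEXITY

### B.1 Well-conditioned groups of coalitions

We use the Bourgain–Tzafriri restricted invertibility theorem in the form proved by Spielman & Srivastava (2012): *a nonzero matrix $B$ with $M$ columns has $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns whose Gram matrix is at least $\frac{\|B\|_F^2}{4M}I$.*

**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. If $1\le k\le3n/4$, every family of at least $2(n/k)^{k/2}$ subsets of $[n]$ of size $k$ contains $\lfloor c_0k\rfloor$ sets whose indicator vectors have Gram matrix at least $c_0kI$.*

*Proof.* Choose $\gamma\in(0,1/8]$ with $(e/\gamma)^\gamma\le(4/3)^{1/8}$. Put $\delta=\sqrt{\gamma/8}$, and choose $c_1\in(0,1)$ with $(3/\delta)^{c_1}\le(4/3)^{1/4}$.

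Let the family have $M$ members. Let $V$ be spanned by the top $m=\lfloor c_1k\rfloor$ eigenvectors of $\sum_T\mathbf 1_T\mathbf 1_T^\top$, a matrix of trace $Mk$. Let $P$ project onto $V^\perp$, and let $B$ have columns $P\mathbf 1_T$. Then

$$\|B\|^2\le Mk/(m+1)\le M/c_1.$$

We count the sets with $\|P\mathbf 1_T\|\le\delta\sqrt k$. Cover the ball of radius $\sqrt k$ in $V$ by at most $(3/\delta)^m\le(n/k)^{k/4}$ balls of radius $\delta\sqrt k$. If two such sets project into the same ball, then $|T\triangle T'|\le8\delta^2k=\gamma k$. Each ball therefore accounts for at most

$$\sum_{i\le\gamma k}\binom ni\le\Big(\frac{en}{\gamma k}\Big)^{\gamma k}\le(n/k)^{k/4}$$

sets. The total is at most $(n/k)^{k/2}\le M/2$, so $\|B\|_F^2\ge M\delta^2k/2$.

Restricted invertibility selects at least $\lfloor c_1\delta^2k/8\rfloor$ columns with Gram matrix at least $(\delta^2k/8)I$. Removing $P$ can only increase the Gram matrix. Take $c_0=c_1\delta^2/8$. □

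### B.2 Shifting a one-dimensional Gaussian cloud

Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$. For a density $\rho$ on $\mathbb R$, write $\rho_u=\rho(\cdot-u)$ and $\|U\|_\rho^2=\int U^2\rho$.

**Lemma 10.** *Let $\xi\in\mathbb R^N$ be centered Gaussian, with covariance at least $s^2I$ and coordinate variances at most $\bar s^2$. Let $0<\sigma\le\bar s$ and $\ell\ge1$, and put*

$$\rho=\frac1N\sum_i\varphi_\sigma(\cdot-\xi_i),\qquad H^2=\frac{12\,\bar s\,\ell^{3/2}}{N\sigma}+e^{-\ell}.$$

*With probability at least $1-7e^{-\ell}$, every bounded Borel function $U$ and every shift $u$ with $\chi=|u|/s\le1$ satisfy*

$$\Big|\int U(\rho_u-\rho)\Big|\le C\Big[(\chi+H)\|U\|_\rho+(H^2+H\chi^2)\|U\|_\infty\Big]. \tag{13}$$

*Proof.* Realize $\xi$ as $\mu+sZ'$, where $Z'$ is standard Gaussian and independent of $\mu$. The density $\bar\rho=\mathbb E[\rho\mid\mu]$ is a mixture of Gaussians of variance $s^2+\sigma^2$.

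**Step 1: Hellinger approximation.** Given $\mu$ and $x$, the variable $Y=N\sigma\rho(x)$ is a sum of independent $[0,1]$-valued variables, with mean $\bar Y=N\sigma\bar\rho(x)$. The Chernoff exponent satisfies

$$y\log(y/\bar Y)-y+\bar Y\ge\big(\sqrt y-\sqrt{\bar Y}\big)^2.$$

Thus $X=(\sqrt Y-\sqrt{\bar Y})^2$ has $\mathbb P(X>a)\le2e^{-a}$, and so $\mathbb Ee^{X/2}\le3$.

Put $R=\bar s\sqrt{8\ell}$. Jensen's inequality over $x\in[-R,R]$, followed by Markov's inequality, gives

$$\int_{-R}^R(\sqrt\rho-\sqrt{\bar\rho})^2\le\frac{4R\ell}{N\sigma}$$

except with probability $3e^{-\ell}$. Also,

$$\mathbb E\int_{|x|>R}(\rho+\bar\rho)\le4e^{-R^2/(4\bar s^2)}=4e^{-2\ell},$$

so this integral exceeds $e^{-\ell}$ with probability at most $4e^{-\ell}$. Outside these two events, $\|\sqrt\rho-\sqrt{\bar\rho}\|_{L^2}\le H$.

**Step 2: shifting the mixture.** For a Gaussian density $\varphi$ of variance $s^2+\sigma^2$, with $a=u^2/(s^2+\sigma^2)\le\chi^2$,

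$$\int\frac{(\varphi(\cdot-u)-\varphi)^4}{\varphi^3}=e^{6a}-4e^{3a}+6e^a-3\le C\chi^4.$$

The integrand is jointly convex in the two densities, so the bound also holds for $\bar\rho$. Since $|\sqrt y-1|\le|y-1|$, the function $w=\sqrt{\bar\rho_u/\bar\rho}-1$ satisfies $\int w^4\bar\rho\le C\chi^4$.

**Step 3: shifting the cloud.** By Step 1,

$$\Delta:=\sqrt{\rho_u}-\sqrt\rho=w\sqrt{\bar\rho}+\Delta',\qquad\|\Delta'\|_{L^2}\le2H.$$

We have $\rho_u-\rho=2\sqrt\rho\,\Delta+\Delta^2$. The first term contributes at most $2\|U\|_\rho(C\chi+2H)$ to Equation 13. The second contributes at most

$$2\int|U|w^2\bar\rho+8H^2\|U\|_\infty\le C\chi^2\|U\|_{\bar\rho}+8H^2\|U\|_\infty.$$

Finally, $\|U\|_{\bar\rho}\le\|U\|_\rho+H\|U\|_\infty$ and $\chi^2\le\chi$. □

### B.3 Near-invariance along latent edges

Let $\sqrt d\le r\le d^{0.9}$, $n=d-1$, and $f_\sigma=\mathbb E_Zf(\cdot+\sigma Z)$. Then $f_\sigma$ is a smooth head with $\nabla f_\sigma=\mathbb E_Z\nabla f(\cdot+\sigma Z)$. Let $\mathcal S_{jk}$ be the family of $k$-subsets of $[d]\setminus j$. For $T$ uniform in $\mathcal S_{jk}$ and $u\in[0,1]$, define

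$$\Psi_{jk}(u)=\mathbb E_T\big\langle D_j(T),\nabla f_\sigma(q(T)+uD_j(T))\big\rangle,\qquad\Omega_k^2=\sum_j\sup_{u,u'}|\Psi_{jk}(u)-\Psi_{jk}(u')|^2.$$

**Proposition 11.** *Let $k_*=\lceil C_0r\rceil$, with $C_0$ sufficiently large in terms of $\eta$. With high probability, for all heads and all $k_*\le k\le n-k_*$,*

$$\Omega_k\le C\Big(\sqrt{r/\bar k}+r^{3/2}\,\bar k^{-5/4}\Big),\qquad\bar k=\min\{k,n-k\}.$$

*Proof.* We first treat $k\le n/2$. Fix $j$ and $k$. Tile $\mathbb R^r$ by half-open cubes of side $d^{-6}$, each of diameter at most $d^{-5}$. All choices below follow a fixed ordering, and the construction in Steps 1–3 does not involve $f$.

**Step 1: cells.** Condition on $G_j$, which determines every $D_j(T)$. Partition $\mathcal S_{jk}$ into *classes* according to the cube containing $D_j(T)$. In each class, choose one of these vectors and write it as $a=\|a\|\theta$, with $\|\theta\|=1$.

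For this class and $i\ne j$, decompose $G_i=\gamma_i\theta+G_i^\perp$ with $G_i^\perp\perp\theta$. The $\gamma_i$ are independent standard normals, independent of the $G_i^\perp$. We have

$$q(T)=y(T)+\xi(T)\theta,\qquad y(T)=q_0(T)+\frac1{\sqrt d}\sum_{i\in T}\eta_iG_i^\perp,\qquad\xi(T)=\frac1{\sqrt d}\sum_{i\in T}\eta_i\gamma_i.$$

Partition the class into *cells* according to the cube containing $y(T)$.

On $\mathcal G$, both $D_j(T)$ and $y(T)-q_0(\varnothing)$ have norm at most $3d$. A ball of radius $3d$ meets at most $(6d^7+2)^r\le d^{8r}$ cubes. On $\mathcal G$ there are therefore at most $d^{16r}$ cells in total.

**Step 2: groups.** From each cell, repeatedly remove a *group* of $N=\lfloor c_0k\rfloor$ sets supplied by Lemma 9, until fewer than $2(n/k)^{k/2}$ sets remain. Since $|\mathcal S_{jk}|\ge(n/k)^k$, the ungrouped fraction of $\mathcal S_{jk}$ is, on $\mathcal G$, at most

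$$2d^{16r}(n/k)^{-k/2}\le d^{-2}. \tag{14}$$

For the inequality it suffices that $k\log(n/k)\ge36r\log d$. If $k\le n^{0.95}$, this follows from $C_0\ge1000$. Otherwise it follows from $k\log2\ge n^{0.95}\log2$ and $r\le d^{0.9}$.

**Step 3: the remaining randomness.** Fix a class and condition also on its vectors $G_i^\perp$. Its groups are now determined, and the $\gamma_i$ are still independent standard normals. For each group, the vector $(\xi(T))_T$ is centered Gaussian. Its covariance is at least $\eta^2/d$ times the Gram matrix of the indicators. Lemma 10 thus applies with

$$s^2=c_0\eta^2k/d,\qquad\bar s^2=k/d,\qquad\ell=10\log d.$$

Here $\sigma\le\bar s$ because $k\ge\sqrt d$, and the choice of $\sigma$ gives $H^2\le Ck^{-1/2}$.

Call a group *good* if the conclusion of Lemma 10 holds for it. By linearity of expectation over the classes, the expected fraction of $\mathcal S_{jk}$ in groups that are not good is at most $7d^{-10}$. Markov's inequality and a union bound show that, with probability at least $1-7d^{-6}$, this fraction is at most $d^{-2}$ for all $j,k$. Assume this event and $\mathcal G$. Good groups then cover all but a fraction $2d^{-2}$ of each $\mathcal S_{jk}$.

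**Step 4: one good group.** Let $f$ be any head. Put

$$\Psi_T(u)=\big\langle D_j(T),\nabla f_\sigma(q(T)+uD_j(T))\big\rangle,\qquad V_T=\mathbb E_Z\big\langle D_j(T),\nabla f(q(T)+\sigma Z)\big\rangle^2.$$

Fix a good group, with density $\rho$ as in Lemma 10. Let $y$ be one of its points $y(T)$, and write $\operatorname{avg}$ for the average over the group. Let $Z^\perp$ be the component of $Z$ orthogonal to $\theta$, and define

$$U(x)=\mathbb E\big\langle a,\nabla f(y+x\theta+\sigma Z^\perp)\big\rangle,\qquad\|U\|_\infty\le3\sqrt{r/d}.$$

Fubini's theorem and Jensen's inequality give

$$\int U\rho_{u\|a\|}=\operatorname{avg}\ \mathbb E_Z\big\langle a,\nabla f(y+\xi(T)\theta+ua+\sigma Z)\big\rangle,$$

$$\|U\|_\rho^2\le\operatorname{avg}\ \mathbb E_Z\big\langle a,\nabla f(y+\xi(T)\theta+\sigma Z)\big\rangle^2.$$

Within the group, $\|a-D_j(T)\|$ and $\|y-y(T)\|$ are at most $d^{-5}$. The total variation distance between $N(z,\sigma^2I)$ and $N(z',\sigma^2I)$ is at most $\|z-z'\|/\sigma$. The two right-hand sides therefore equal $\operatorname{avg}\Psi_T(u)$ and $\operatorname{avg}V_T$ up to $O(d^{-4})$.

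The shift satisfies $u\|a\|/s\le C\sqrt{r/k}$, which is at most one if $C_0$ is large. Moreover, $k\le d\le r^2$ gives $H\le Ck^{-1/4}\le C\sqrt{r/k}$. Equation 13 now yields, for all $u\in[0,1]$,

$$\big|\operatorname{avg}\big(\Psi_T(u)-\Psi_T(0)\big)\big|\le C\sqrt{\frac rk}\sqrt{\operatorname{avg}V_T}+C\sqrt{\frac rd}\Big(k^{-1/2}+rk^{-5/4}\Big)+Cd^{-2}. \tag{15}$$

**Step 5: summing over features.** Average Equation 15 over the good groups, using concavity of the square root. The other sets contribute $O(d^{-2})$. Hence the right-hand side of Equation 15, with $\operatorname{avg}V_T$ replaced by $V_{jk}=\mathbb E_{T\in\mathcal S_{jk}}V_T$, bounds $\sup_u|\Psi_{jk}(u)-\Psi_{jk}(0)|$.

Let $S$ be a uniform $k$-subset of $[d]$. The event $j\notin S$ has probability at least $1/2$, and given this event $S$ is uniform in $\mathcal S_{jk}$. By Equation 8,

$$\sum_jV_{jk}\le2\,\mathbb E\big\|J(S)^\top\nabla f(q(S)+\sigma Z)\big\|^2\le32.$$

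Taking the Euclidean norm over $j$ gives $\Omega_k\le C(\sqrt{r/k}+r^{3/2}k^{-5/4})$.

**Step 6: large coalitions.** Let $z_*=d^{-1/2}\sum_i\eta_iG_i$. The map $\widetilde q(S)=q(S^c)-z_*$ is a perturbed encoder, with base $S\mapsto q_0(S^c)$ and Gaussian vectors $-G_i$. For the head $f(\cdot+z_*)$, its edge functions satisfy $\widetilde\Psi_{j,n-k}(u)=-\Psi_{jk}(1-u)$. Steps 1–5 hold simultaneously for all heads, so applying them to $\widetilde q$ covers $k>n/2$. □

### B.4 Proof of Theorem 3

*Proof.* Suppose $r\ge\sqrt d$, and assume $\mathcal G$ and the conclusion of Proposition 11. Define

$$e(t)=b_t(f_\sigma\circ q)-\mathbb E_t\big[J(S)^\top\nabla f_\sigma(q(S))\big].$$

Since $\|f-f_\sigma\|_\infty\le\sigma\sqrt r$, Lemma 6 gives

$$\|\phi^{\mathrm{Sh}}(f\circ q)-\phi^{\mathrm{Ch}}(f)\|\le\pi\sqrt{r/d}\,\log^2d+\int_0^1\|e(t)\|\,dt. \tag{16}$$

Put $t_*=2k_*/n$. Then $t_*\le Cr/d\le1/4$.

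**Step 1: near the endpoints.** Apply Lemma 7 to $f_\sigma$ with $\alpha=3\sqrt{r/d}$ and $\lambda=\alpha\,(d\,t(1-t))^{1/4}$. Every averaged pulled-back gradient has norm at most $4$, so

$$\|e(t)\|\le8+2\alpha d^{1/4}\big(t(1-t)\big)^{-1/4}.$$

The integral over $[0,t_*]\cup[1-t_*,1]$ is at most

$$C\big(t_*+r^{1/2}d^{-1/4}t_*^{3/4}\big)\le C\,r^{5/4}/d.$$

**Step 2: away from the endpoints.** Let $w_k(t)=\binom nkt^k(1-t)^{n-k}$, so that $\int_0^1w_k=1/d$. Conditioning on $|S\setminus j|$ and integrating along the latent edge gives

$$e_j(t)=\sum_kw_k(t)\Big[\int_0^1\Psi_{jk}(u)\,du-t\Psi_{jk}(1)-(1-t)\Psi_{jk}(0)\Big].$$

Each bracket is at most the oscillation of $\Psi_{jk}$ in absolute value. Hence $\|e(t)\|\le\sum_kw_k(t)\Omega_k$.

For $t\in[t_*,1-t_*]$, the Chernoff bound shows that sizes outside $[k_*,n-k_*]$ have total weight at most $2e^{-k_*/4}$. For these sizes we use $\Omega_k\le6\sqrt r$, which follows from Equation 8. Proposition 11 then gives

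$$\int_{t_*}^{1-t_*}\|e(t)\|\,dt\le12\sqrt r\,e^{-k_*/4}+\frac Cd\sum_{k=k_*}^d\Big(\sqrt{r/k}+r^{3/2}k^{-5/4}\Big)\le C\Big(\sqrt{\frac rd}+\frac{r^{5/4}}d\Big).$$

Substituting both steps into Equation 16 proves Equation 7.

If $r<\sqrt d$, append zero coordinates to $q_0$ and independent Gaussian coordinates to the $G_i$, up to width $\lceil\sqrt d\rceil$. A head that ignores the new coordinates has the same Shapley and CHAINSHAP vectors as before, so the bound just proved applies to it. □

### B.5 Proof of Theorem 5

*Proof.* **Upper bound.** If $r\le c(\varepsilon d)^{4/5}$ and $d$ is large, Theorem 3 bounds the bias of Algorithm 1 by $\varepsilon/2$. With high probability $\|J(S)\|\le4$ for all $S$, so $\mathbb E\|\widehat\phi-\phi^{\mathrm{Ch}}\|^2\le16/M$. For $M=\lceil192/\varepsilon^2\rceil$, Markov's inequality bounds the sampling error by $\varepsilon/2$ with probability at least $2/3$.

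**Lower bound.** We use the notation of Appendix A.3 and assume Equation 10.

**Step 1: a packing.** The set $\mathcal E$ is a binary cube of dimension $\lfloor d/2\rfloor$. By the Gilbert–Varshamov bound, it has a subset $\mathcal E'$ of size at least $e^{cd}$ with pairwise distances at least $c\sqrt d$. By Equation 12, the Shapley vectors of the heads $f_\zeta$, $\zeta\in\mathcal E'$, are pairwise at least $c_2h\sqrt{r/d}$ apart, for some $c_2=c_2(\eta)>0$.

Take $h=3\varepsilon\sqrt{d/r}/c_2$, which makes the separation at least $3\varepsilon$. The requirement $h\le h_*$ holds when $r\ge C(\varepsilon d)^{4/5}$.

**Step 2: the answers to one query.** Fix $z$. A cone in Equation 11 can attain the maximum at $z$ only if $\|z-q(S)\|\le h$. Two small isolated sets with this property satisfy $\omega(|S\triangle S'|)\le2h<\omega(k)$. Therefore

$$|S\triangle S'|\le Ch^2d/r\le m_0:=\lceil Cd^2/r^2\rceil.$$

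So at most $(d+1)^{m_0}$ apices are relevant to $z$, and this collection does not depend on $\zeta$. The height of a cone is determined by its set $S$ and the integer $W_\zeta(S)\in[-k,k]$.

The value $f_\zeta(z)$ is determined by any maximizing term. Suppose $f_\zeta$ is differentiable at $z$. Then some maximizing term is differentiable there, since otherwise $f_\zeta$ would agree near $z$ with a cone whose apex is $z$. That term has the same gradient as $f_\zeta$, because their difference is minimized at $z$. The answer is thus determined by one term and the differentiability flag. The number of possible answers is at most

$$2\big(1+(2k+1)(d+1)^{m_0}\big)\le(d+1)^{m_0+2}.$$

**Step 3: counting transcripts.** Suppose an algorithm uses $Q$ queries. Fix its randomness so that it succeeds on at least two thirds of $\mathcal E'$. It has at most $(d+1)^{(m_0+2)Q}$ transcripts on these heads, and each output is correct for at most one of them. Hence

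$$(m_0+2)\,Q\log(d+1)\ge cd-\log(3/2).$$

Since $m_0+2\le Cd^2/r^2$, we conclude that $Q\ge c\,r^2/(d\log d)$. □
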